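# Stability and Squeezing Limits of Weakly Nonlinear Optical Parametric Amplifier Networks Near Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes networks of optical parametric amplifiers near threshold, where the linear model loses its stability margin. The full cubic Hamiltonian is retained, together with an uncertain Kerr term in the signal modes. The network is fixed, every mode is lossy, and the nonlinearity $\chi$ is small. The classical model is assumed to have a supercritical, non-oscillatory threshold at which its equilibrium is globally attracting. This is automatic for resonant signal modes. For pumping slightly below threshold, or at most $O(\chi)$ above it, we prove that the quantum dynamics reduce to a classical diffusion with cubic drift. The reduction holds in trace norm, uniformly in time after an initial layer. It determines the steady state, the critical relaxation spectrum and the range of validity of linearization. We then find the optimal zero frequency squeezing of the signal output in this operating range. To leading order, the noise relative to vacuum is at least $\frac3{16}(\kappa_{\min}/\Phi)^{2/3}$, where $\Phi$ is the threshold pump photon flux and $\kappa_{\min}$ is the smallest signal loss rate. A single degenerate amplifier attains this bound.

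## I. Introduction

The optical parametric amplifier (OPA) is the standard source of squeezed light. Coherent feedback networks built from OPAs are usually designed with linear models; e.g., see [3], [4]. The robust stability theory of [1], [2] aims to account for the nonlinearity which these models omit. In [1], the $\chi^{(2)}$ Hamiltonian is treated as a sector bounded perturbation. Since the sector bound fails globally, the conclusion is semi-classical and requires the fields to remain in a bounded region. Moreover, strong squeezing requires operation near threshold. There the small gain margin vanishes, while the linear model predicts perfect squeezing. Two questions result: what replaces the linear model, and how much squeezing is really available?

For single devices, the physics literature predicts answers. The steady state was found in [5] after adiabatic elimination of the pump. Formal phase space expansions give a quartic law for the critical fluctuations [6] and a $-2/3$ power law for the optimal squeezing of a degenerate OPA [7]; see also [8], [9]. Pump phase noise was identified as a limit to squeezing in [10]. These calculations do not bound the error in the quantum state. On the rigorous side, there are generation theorems for polynomial master equations [11], adiabatic elimination theorems on bounded time intervals [12], and correspondence estimates which require bounded higher derivatives of the Hamiltonian and deteriorate with time [13]. None of these controls the steady state at threshold.

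This paper answers both questions for a fixed network with loss in every mode, in the limit of weak nonlinearity. The hypotheses, (A1)–(A3) below, involve only the classical equations at threshold. Theorem 1 reduces the master equation to a classical diffusion and gives the sharp order of the relaxation rate at threshold. Theorem 2 gives the zero frequency noise of every signal output quadrature with a small *relative* error. Theorem 3 finds the optimal squeezing and bounds it in terms of the pump flux and the loss rates alone. For a single OPA, these results prove the critical law of [6] and the power law of [7]. The bound for networks appears to be new even as a prediction. Pumping more than $O(\chi)$ above threshold is not treated, nor are loss rates which vary with $\chi$.

The proofs use two-scale expansions [14], Harris' theorem [15] and a converse Lyapunov theorem [16]. The main difficulty is that the Wigner equation is of third order and does not preserve positivity. We therefore prove moment bounds with the Husimi function, and use a quantum version of the Bismut argument [17] to handle general initial states.

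## II. Stability of Uncertain Nonlinear Quantum Systems Near Threshold

Consider $n$ modes $a_j$, divided into signal and pump modes. The quadratures $a_j+a_j^*$ and $-\imath(a_j-a_j^*)$ form a signal vector $s$ and a pump vector $\tilde p$. Polynomials in these variables are identified with their Weyl quantizations. The symbol $J$ denotes a direct sum of copies of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

The system $(S,L,H)$ has $S=I$ and $L_j=\sqrt{\kappa_j}a_j$, with all $\kappa_j>0$. Unitary changes of modes and fields bring any injective passive coupling of the signals, and of the pumps, to this form. Let $K$ and $K_p$ be the diagonal matrices of the rates $\kappa_j/2$ on the signal and pump quadratures, and let $\mathbf K=\operatorname{diag}(K,K_p)$. The Hamiltonian is

$$H=\tfrac14s\cdot\Omega_ss+\tfrac14\tilde p\cdot\Omega_p\tilde p+\chi h(s,\tilde p)+\chi^2f(s)-\frac{\mu}{2\chi}JG\beta\cdot\tilde p. \tag{1}$$

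The real symmetric matrices $\Omega_s,\Omega_p$ commute with $J$ and describe detunings and passive couplings. Also, $G=K_p-J\Omega_p$. The last term is a coherent drive which, without depletion, gives the pump the mean $\mu\beta/\chi$.

The real polynomial $h$ is quadratic in $s$ and linear in $\tilde p$. The Kerr term $f$ is a real polynomial of degree at most four, known only to lie in a compact set $\mathcal W$. Both are invariant under $(s,\tilde p)\mapsto(e^{\theta J}s,e^{2\theta J}\tilde p)$. This is the Manley–Rowe condition that one pump photon is exchanged for two signal photons. Write

$$2J\nabla_sh(s,p)=B(p)s,\qquad 2J\nabla_ph=-Q(s),\qquad 2J\nabla f=f_1(s)+f_3(s),$$

where $f_j$ is homogeneous of degree $j$. The invariance gives $B(e^{2\theta J}p)=e^{\theta J}B(p)e^{-\theta J}$ and

$$\begin{gathered}B(p)^T=B(p),\qquad B(Jp)=JB(p)=-B(p)J,\\ s\cdot B(p)s=2p\cdot Q(s),\qquad s\cdot f_3(s)=0.\end{gathered} \tag{2}$$

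Let $\mathcal L$ be the Lindblad generator and $T_t$ its semigroup. To construct $T_t$, let $\mathcal N$ be the signal photon number plus twice the pump photon number, and compress $H$ and $L$ to $\{\mathcal N\le R\}$. Only the drive in $H$ fails to commute with $\mathcal N$. The loss therefore gives $\mathcal L_R^\dagger(\mathcal N+1)^k\le-c(\mathcal N+1)^k+C$, uniformly in $R$. By Duhamel's formula and interpolation, the truncated evolutions converge on Schwartz operators, meaning operators with Schwartz Wigner functions. The limit $T_t$ is completely positive and trace preserving. It preserves Schwartz operators, solves the master equation on them, and keeps their moments bounded in time; see also [11].

From now on we use the coordinates $z=(s,p)$, where $p=\tilde p-\mu\beta/\chi$. Threshold corresponds to $\mu=1$. Define

$$\delta=1-\mu,\qquad\varepsilon^2=\max\{\delta,\chi\},\qquad\lambda=\delta/\varepsilon^2,\qquad g=\chi/\varepsilon^2.$$

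We fix $\Lambda\ge1$ and assume $\chi>0$ and $\delta\ge-\Lambda\chi$. Thus $(\lambda,g)$ lies in a compact set on which $\max\{\lambda,g\}=1$.

In these coordinates, $\mathcal L=\mathcal L_0-\imath[H_1,\cdot]$. The linear system $\mathcal L_0$ has drift matrix $\mathbf A=\operatorname{diag}(A,-G)$, where $A=-K+J\Omega_s+B(\beta)$. The remaining Hamiltonian is

$$H_1=-\lambda h(\varepsilon s,\beta)+gh(\varepsilon s,p)+g^2\varepsilon^4f(s). \tag{3}$$

It is a polynomial in $(\varepsilon s,p)$ with bounded coefficients, and it is affine in $p$. The following conditions are imposed for each $f\in\mathcal W$.

**(A1)** Zero is a semisimple eigenvalue of $A$, and all other eigenvalues have negative real part. We write $E=\ker A$ and let $P$ be the spectral projection onto $E$.

**(A2)** Let $D=PB(\beta)|_E$ and $N(X)=f_3(X)-B(G^{-1}Q(X))X$. In some inner product on $E$, $(X,DX)>0$ and $(X,PN(X))<0$ for all $X\ne0$.

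**(A3)** Every solution of the following classical equations tends to zero:

$$\dot s=As+B(p)s+f_3(s),\qquad\dot p=-Gp-Q(s). \tag{4}$$

Lemma 7 verifies these conditions for every $f$ when $\Omega_s=0$.

The reduced system is the diffusion on $E$ given by

$$dX=b(X)\,d\tau+P\sqrt{2K}\,d\mathsf w,\qquad b(X)=-\lambda DX+g^2PN(X), \tag{5}$$

where $\mathsf w$ is a standard Wiener process. Its noise covariance $\Sigma=2PKP^T$ is positive definite on $E$. Let $\mathcal A$ be its generator, $\mathcal P_\tau$ its semigroup on densities, and $\pi$ its invariant density.

The slow and fast coordinates of the quantum system are

$$X=\varepsilon Ps,\qquad w=(y,q),\qquad y=(I-P)s,\qquad q=p+gG^{-1}Q(X).$$

Let $\gamma(w)$ be the invariant Gaussian density of the independent processes

$$dy=Ay\,dt+(I-P)\sqrt{2K}\,d\mathsf w,\qquad dq=-Gq\,dt+\sqrt{2K_p}\,d\mathsf w'. \tag{6}$$

For an operator $\sigma$, let $W_\sigma$ be its Wigner function and $\mathcal H_\sigma(z)=(4\pi)^{-n}\langle z|\sigma|z\rangle$ its Husimi function. The coherent state $|z\rangle$ has a Gaussian Wigner function with mean $z$ and covariance $I$. Two maps connect the quantum and classical systems:

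- $\mathcal M\sigma$ is the $X$-marginal of $\mathcal H_\sigma$, obtained by a heterodyne measurement.
- $\mathcal R\phi$ is the operator whose Wigner function, as a density in $(X,w)$, is $\phi(X)\gamma(w)$. It need not be exactly positive.

Finally, define

$$\omega=1+|y|^2+|p|^2+|\varepsilon z|^6,\qquad|\psi|_k^2=\int\omega^k\mathcal H_{|\psi\rangle\langle\psi|}\,dz.$$

Let $\|\sigma\|_k$ be the infimum of $\sum_i|\psi_i|_k|\psi_i'|_k$ over all representations $\sigma=\sum_i|\psi_i\rangle\langle\psi_i'|$, and let $\mathcal B_k$ be the corresponding Banach space. Then $\|\cdot\|_0$ is the trace norm. Also, $\int\omega^k|\mathcal H_\sigma|\le\|\sigma\|_k$, with equality for $\sigma\ge0$.

**Theorem 1.** *Suppose (A1)–(A3) hold, and fix an integer $k\ge1$. The following statements hold for $\delta\ge-\Lambda\chi$ and sufficiently small $\varepsilon$. The constants are independent of $\chi$, $\delta$ and $f\in\mathcal W$. Limits are taken with $f$ fixed.*

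1. *There is a unique steady state $\rho_\infty$. It attracts every state in trace norm, and*
$$\|T_t\rho-\rho_\infty\|_k\le Ce^{-c\varepsilon^2t}\|\rho\|_k.$$
2. *The steady state satisfies $\|\rho_\infty-\mathcal R\pi\|_k\le C\varepsilon$.*
3. *For each $\tau_1>0$, there are $C$ and $m$ such that every state satisfies*
$$\sup_{\tau\ge\tau_1}\|T_{\tau/\varepsilon^2}\rho-\mathcal R\mathcal P_\tau\mathcal M\rho\|_0\le C\varepsilon^{1/6}\|\rho\|_m.$$
4. *Let $\delta=\lambda\chi$ with $\lambda\in[-\Lambda,1]$ fixed, so that $g=1$. Let $r>0$ be such that no eigenvalue of $\mathcal A^*$ on $L^1(E)$ has real part $-r$, and take $k$ sufficiently large. For small $\chi$, the spectrum of $\chi^{-1}\mathcal L$ on $\mathcal B_k$ in $\{\operatorname{Re}>-r\}$ consists of finitely many eigenvalues. As $\chi\to0$, they converge to those of $\mathcal A^*$ in this half-plane, with algebraic multiplicities.*
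5. *For $\delta>0$, let $\rho_{\rm lin}$ be the steady state of the linearized system, obtained by setting $g=0$ in (3). Along any sequence with $\varepsilon\to0$, we have $\|\rho_\infty-\rho_{\rm lin}\|_0\to0$ if and only if $\chi/\delta\to0$.*

The proof rests on six lemmas. The required smallness of $\varepsilon$ may depend on the finitely many norm indices used in an argument. Operator estimates are proved for Schwartz operators and extended by density.

**Lemma 1.** *The following bounds hold uniformly in $\varepsilon\le1$.*

*(a) Left or right multiplication by a component of $(\varepsilon s,y,p)$ is bounded from $\mathcal B_{k+1}$ to $\mathcal B_k$. Phase space displacement by $\xi$ has norm at most $C(1+|\xi|)^{6k}$ on $\mathcal B_k$.*

*(b) With $m=6k+2n+1$,*
$$\|\sigma\|_k\le C\sum_{|\alpha|\le m}\int\omega^k|\partial^\alpha W_\sigma|,\qquad\Big|\int uW_\sigma\Big|\le C\|\sigma\|_k\max_{|\alpha|\le m}\sup\frac{|\partial^\alpha u|}{\omega^k}.$$

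*(c) Let $\Theta_M=(4\pi)^{-n}\int_{\omega\le M}|z\rangle\langle z|\,dz$. The quantity $CM^{(l-k)/2}|\psi|_k$ bounds $|\Theta_M\psi|_l$ when $l\ge k$, and bounds $|(I-\Theta_M)\psi|_l$ when $l\le k$. Moreover, $\|\sigma\|_k^2\le C\|\sigma\|_0\|\sigma\|_{3k}$.*

*Proof:* We have $\omega(z)\le C\omega(z')(1+|z-z'|)^6$, and $|\langle z|z'\rangle|$ is Gaussian in $z-z'$. These facts and Schur's test give (a) and the vector bounds in (c). Splitting off $\Theta_M\sigma\Theta_M$ then gives
$$\|\sigma\|_k\le C(M^k\|\sigma\|_0+M^{-k}\|\sigma\|_{3k}).$$
Optimizing over $M$ completes (c).

The Wigner function of $|z'\rangle\langle z|$ is a Gaussian centered at $(z+z')/2$, multiplied by a plane wave with frequency proportional to $J(z-z')$. Integrating by parts $m$ times against it gains a factor $(1+|z-z'|)^{-m}$. Expanding $\sigma$ in the operators $|z\rangle\langle z'|$ now proves the first bound in (b). Schur's test, applied to the coherent state kernel of the Weyl quantization of $u$, proves the second. $\Box$

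**Lemma 2.** *There is $c_0>0$, independent of $k$, such that for $\sigma\ge0$,*
$$\|T_t\sigma\|_k\le C_k\big(e^{-c_0k\varepsilon^2t}\|\sigma\|_k+\operatorname{Tr}\sigma\big). \tag{7}$$

*Proof:* We first construct a classical Lyapunov function. Let $F_\delta$ be the vector field (4) with $A$ replaced by $A_\delta=A-\delta B(\beta)$. During this construction, put $x=Ps$ and $w=(y,p+G^{-1}Q(x))$. Near zero, the flow of $F_0$ satisfies
$$\dot x=PN(x)+O(|w||z|),\qquad\dot w=\mathbf Aw+O(|x|^3+|w||z|).$$
By (A2), $\frac d{dt}(x,x)\le-c|x|^4+C|w|^2$. The matrix $\mathbf A$ is Hurwitz on the $w$-space. Add a large quadratic Lyapunov function of $w$ to $(x,x)$. This gives a proper positive definite function $V_1$ which satisfies, near zero,
$$F_\delta\cdot\nabla V_1\le-c(|x|^4+|w|^2)-2\delta(x,Dx)+C|\delta||w||z|. \tag{8}$$

Together with (A3), this shows that (4) is globally asymptotically stable. By the converse Lyapunov theorem [16], there is a smooth, proper, positive definite $V_2$ with $F_0\cdot\nabla V_2<0$ away from zero. By (2), the function $V_3=|s|^2+2|p+\beta|^2$ satisfies
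$$F_0\cdot\nabla V_3=-2s\cdot Ks-4(p+\beta)\cdot Gp\le-c|z|^2+C.$$

Set $V=\sum_{i=1}^3\theta_i(V_i)$, with smooth nondecreasing functions $\theta_i$ chosen as follows:

- $\theta_1$ is the identity near zero, and becomes constant before (8) ceases to apply.
- $\theta_3(V_3)$ vanishes on a large ball, and $\theta_3'=1$ near infinity.
- $\theta_2$ vanishes near zero, is constant near infinity, and has positive derivative over the remaining compact region.

Then $V\asymp|z|^2$, and $V$ is quadratic outside a compact set. Outside any fixed neighborhood of zero, $F_\delta\cdot\nabla V\le-cV$ for small $|\delta|$. Near zero we use (8). If $\delta\ge\chi$, the term in $D$ supplies decay. Otherwise $|\delta|\le\Lambda\chi$, and the quartic term absorbs $C\chi|x|^2$ at a cost $O(\chi^2)$. Hence
$$F_\delta\cdot\nabla V\le-c\varepsilon^2V+C\chi^2. \tag{9}$$
The same $V$ works for nearby $f$, so compactness gives uniform constants on $\mathcal W$.

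Now let $U(z)=1+\varepsilon^2\chi^{-2}V(\chi z)$. Then
$$U\asymp1+|\varepsilon z|^2,\qquad|\partial^\alpha U|\le C\varepsilon^{|\alpha|}U^{1-|\alpha|/2}.$$
For $|\alpha|\ge3$, the second bound holds because $\chi\le C\varepsilon U^{-1/2}$ on the support of the derivative.

Husimi expectations evolve by a differential operator $\mathcal G'$. If $\hat u=\int u(z)|z\rangle\langle z|\,dz$, left multiplication of $\hat u$ by $a_j$ or $a_j^*$ acts on $u$ as $\zeta_j$ or $\bar\zeta_j-\partial_{\zeta_j}$, where $\zeta_j$ is the coherent amplitude. Consequently, $H_1$ contributes terms $\partial^\alpha H_1'\,\partial^{\alpha'}$ to $\mathcal G'$, with $1\le|\alpha|=|\alpha'|\le4$. Here $H_1'=e^{-\Delta/2}H_1$ is the antinormal symbol. Since $\Delta h=0$, it differs from $H_1$ only in the quadratic and constant parts of $f$.

The first order part of $\mathcal G'$ is therefore the drift $\chi^{-1}F_\delta(\chi z)+O(\chi^2|s|)$. The linear system contributes second order terms with constant coefficients. By (3),
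$$|\nabla H_1'|\le CU^{3/2},\qquad|\partial^\alpha H_1'|\le C\varepsilon U\quad(|\alpha|\ge2).$$
Combining these estimates with (9), we obtain for small $\varepsilon$
$$\mathcal G'U^k\le-ck\varepsilon^2U^k+C_k\varepsilon^2U^{k-1}+C_k\varepsilon^3U^k\le-c_0k\varepsilon^2U^k+C_k'\varepsilon^2.$$

Let $Y-1$ be a positive definite quadratic Lyapunov function for $\dot y=Ay$, $\dot p=-Gp$. Then
$$\mathcal G'Y^k\le-cY^k+C_kU^{3/2}Y^{k-1/2}\le-\tfrac c2Y^k+C_k'U^{3k}.$$
Integrate the inequalities for $U^{3k}$ and $Y^k$ against the nonnegative Husimi function. Since $\omega^k\asymp Y^k+U^{3k}$, Gronwall's inequality gives (7). $\Box$

By polarization, Lemma 2 also bounds $T_t$ on $\mathcal B_k$, uniformly in $t$. The next lemma shows that the system forgets displacements well before the relaxation time $\varepsilon^{-2}$. Let $\partial_\xi\sigma$ denote the operator with Wigner function $\xi\cdot\nabla W_\sigma$. It is a commutator of $\sigma$ with a linear form.

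**Lemma 3.** *For $t\ge1+\varepsilon^{-2/3}$, we have $\|T_t\partial_\xi\sigma\|_0\le C\varepsilon^{1/3}|\xi|\|\sigma\|_5$.*

*Proof:* By polarization, we may take $\sigma$ to be a state. Write $\sigma_r=T_r\sigma$. We claim that every continuous real vector function $v$ satisfies
$$\Big\|\int_0^tT_{t-r}\partial_{v(r)}\sigma_r\,dr\Big\|_0\le C\|v\|_{L^2(0,t)}. \tag{10}$$
Work first in a finite dimensional truncation. Let $O$ be self-adjoint with $\|O\|\le1$, and put $O_r=T_{t-r}^\dagger O$. Then
$$\frac d{dr}\operatorname{Tr}(\sigma_rO_r^2)=\sum_j\kappa_j\operatorname{Tr}\big(\sigma_r[a_j,O_r]^*[a_j,O_r]\big)\ge\sum_j\kappa_j\big|\operatorname{Tr}(\sigma_r[a_j,O_r])\big|^2.$$
The time integral of the left side is at most one. Also, $\operatorname{Tr}(O_r\partial_v\sigma_r)$ is a linear combination of the numbers $\operatorname{Tr}(\sigma_r[a_j,O_r])$ and their conjugates, with coefficients $O(|v|)$. The Cauchy–Schwarz inequality gives (10), and the bound survives removal of the truncation.

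The Wigner equation gives
$$\partial_\xi\mathcal L\sigma=\mathcal L\partial_\xi\sigma-\partial_{\mathbf A\xi}\sigma-\imath[\partial_\xi H_1,\sigma].$$
Take $\xi(r)=(1-r/t)e^{r\mathbf A}\xi$ and $v(r)=t^{-1}e^{r\mathbf A}\xi$. Differentiating $T_{t-r}\partial_{\xi(r)}\sigma_r$ yields
$$T_t\partial_\xi\sigma=\int_0^tT_{t-r}\big(\partial_{v(r)}\sigma_r+\imath[\partial_{\xi(r)}H_1,\sigma_r]\big)\,dr. \tag{11}$$
By (A1), $e^{r\mathbf A}$ is bounded for $r\ge0$. With $t=1$, (10) and Lemmas 1 and 2 therefore give
$$\|T_1\partial_\xi\sigma\|_0\le C|\xi|\|\sigma\|_3. \tag{12}$$
This bound extends to all $\sigma\in\mathcal B_3$.

For linear forms $\ell_i$, we have the identity
$$[\ell_1\cdots\ell_m,\sigma]=\sum_i[\ell_i,\ell_{i+1}\cdots\ell_m\,\sigma\,\ell_1\cdots\ell_{i-1}].$$
Each monomial of $\partial_\xi H_1$ has degree at most three in $(\varepsilon s,p)$. It either carries a prefactor $\varepsilon$ or involves only $\varepsilon s$. Thus $[\partial_\xi H_1,\sigma]=\varepsilon\sum_j\partial_j\sigma^{(j)}$, with $\|\sigma^{(j)}\|_3\le C|\xi|\|\sigma\|_5$. Applying $T_1$ to (11), and using (10) and (12), we obtain
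$$\|T_{t+1}\partial_\xi\sigma\|_0\le C|\xi|(t^{-1/2}+\varepsilon t)\|\sigma\|_5.$$
Choose $t=\varepsilon^{-2/3}$. Later times follow from contractivity in trace norm. $\Box$

Let $\mathcal O$ denote the functions of $(X,w)$ which are polynomial in $w$ and smooth in $X$, with every derivative polynomially bounded. Let $\phi_\tau^{X_0}$ be the transition density of (5) started at $X_0$.

**Lemma 4.** *The following statements hold uniformly in $(\lambda,g)$ and $f$.*

*(a) For each $m$ and $\alpha$, there is $m'$ such that*
$$\int(1+|X|)^m|\partial^\alpha\phi_\tau^{X_0}|\le C(1+\tau^{-|\alpha|/2})(1+|X_0|)^{m'}.$$
*For $\tau\le1$, we also have $\mathbb E|X_\tau-X_0|^2\le C\tau(1+|X_0|)^6$.*

*(b) The invariant density $\pi$ is unique, even, Schwartz and locally bounded below. For $\tau\ge1$, each Schwartz seminorm of $\phi_\tau^{X_0}-\pi$ is at most $Ce^{-c\tau}(1+|X_0|)^{m'}$ for some $m'$.*

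*(c) For odd $\eta(X)\in\mathcal O$, the equation $-\mathcal A\Psi=\eta$ has a unique odd solution $\Psi(X)\in\mathcal O$. Both $\pi$ and $\Psi$ depend continuously on the parameters.*

*(d) If $g=1$, then $\mathcal P_1$ maps $L^1$ continuously into the Schwartz space.*

*Proof:* Condition (A2) gives $(X,b(X))\le-c|X|^2+C$. Itô's formula then gives all the moment bounds in (a).

For the derivatives, put $\phi^{(m)}_\tau=(1+|X|^2)^{m/2}\phi^{X_0}_\tau$. In distributions,
$$\partial_\tau\phi^{(m)}=\tfrac12\operatorname{Tr}(\Sigma\nabla^2\phi^{(m)})+\operatorname{div}(b_1\phi^{(m+3)})+b_0\phi^{(m+3)},$$
where $b_0,b_1$ and all their derivatives are bounded. For $t\le1$, the heat semigroup maps the Besov space $B^r_{1,\infty}$ to $B^{r+\theta}_{1,\infty}$ with norm $O(t^{-\theta/2})$. Duhamel's formula on $[\tau/2,\tau]$ gives, for $\tau\le1$,
$$\|\phi^{(m)}_\tau\|_{B^{r+1/2}_{1,\infty}}\le C\tau^{-1/4}\sup_{\tau/2\le\tau'\le\tau}\|\phi^{(m+3)}_{\tau'}\|_{B^r_{1,\infty}}.$$
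Finite measures belong to $B^0_{1,\infty}$. Iteration, followed by interpolation between orders $|\alpha|\pm1/2$, proves (a) for $\tau\le1$. The Markov property covers larger times.

Ellipticity gives a uniform positive lower bound for $\phi_1^{X_0}(X)$ when $X_0$ and $X$ lie in a fixed ball. Harris' theorem [15] states that this minorization and the moment drift inequality imply exponential convergence in polynomially weighted total variation. Applying (a) for one more unit of time proves (b). Evenness follows from uniqueness.

For (c), take $\Psi(X_0)=\int_0^\infty\mathbb E\eta(X_\tau)\,d\tau$. It has polynomial growth by (b). Interior elliptic estimates on balls of radius $(1+|X|)^{-3}$ bound its derivatives. Uniqueness follows from (b). Continuity in the parameters follows from the uniform bounds, compactness and uniqueness.

If $g=1$, then $(X,b(X))\le-c|X|^4+C$. All moments at time $1/2$ are then bounded independently of $X_0$, and (a) gives (d). $\Box$

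We next expand the generator $\mathcal G$ acting on Weyl symbols. It consists of the drift, the diffusion $\operatorname{Tr}(\mathbf K\nabla^2)$, and Moyal terms $\partial^\alpha H_1\,\partial^{\alpha'}$ with $|\alpha|=|\alpha'|=3$. The Moyal terms have coefficients $O(g\varepsilon^2)$ in $\mathcal O$. In the coordinates $(X,w)$, we have $\nabla_p=\nabla_q$ and
$$\nabla_s=(I-P)^T\nabla_y+\varepsilon P^T\big(\nabla_X+gQ'(X)^TG^{-T}\nabla_q\big), \tag{13}$$
where $Q'$ is the derivative of $Q$. The drift is
$$\begin{aligned}\dot X&=\varepsilon^2P\big[-\lambda B(\beta)X+gB(q)X+g^2N(X)\big]+O(\varepsilon^3),\\ \dot y&=Ay+O(\varepsilon),\\ \dot q&=-Gq-\varepsilon gQ'(X)y+O(\varepsilon^2).\end{aligned}$$

Hence $\mathcal G=\sum_{j\ge0}\varepsilon^j\mathcal G_j$ is a finite sum. Each $\mathcal G_j$ has polynomial coefficients and order at most $j$ in $X$. The operator $\mathcal G_0$ generates (6). Writing a bar for the average against $\gamma$, we have
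$$\begin{gathered}\mathcal G_1=-gQ'(X)y\cdot\nabla_q+(\text{terms containing a derivative in }y),\\ \overline{\mathcal G_2\Psi}=\mathcal A\Psi\quad\text{for }\Psi=\Psi(X).\end{gathered} \tag{14}$$
Since (6) is a stable Ornstein–Uhlenbeck process, $\mathcal G_0$ is invertible on polynomials in $w$ of mean zero. Likewise, $\mathcal G_0^*$ is invertible on polynomial multiples of $\gamma$ with integral zero.

**Lemma 5.** *There is a linear map $\mathcal R^+$ with $\operatorname{Tr}\mathcal R^+\phi=\int\phi$ which has the following property. Suppose $\varepsilon\le r\le1$ and $\int(1+|X|)^m|\partial^\alpha\phi|\le C_{m,\alpha}r^{-|\alpha|}$ for all $m,\alpha$. Then $\|\mathcal R\phi\|_k\le C$ and*
$$\|\mathcal R^+\phi-\mathcal R\phi\|_k\le C\varepsilon/r,\qquad\|\mathcal L\mathcal R^+\phi-\varepsilon^2\mathcal R^+\mathcal A^*\phi\|_k\le C(\varepsilon/r)^3.$$
*The constant $C$ depends linearly on finitely many $C_{m,\alpha}$.*

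*Proof:* Give $\mathcal R^+\phi$ the Wigner density $\phi\gamma+\varepsilon W_1+\varepsilon^2W_2$, where $\int W_j\,dw=0$ and
$$\begin{aligned}\mathcal G_0^*W_1&=-\mathcal G_1^*(\phi\gamma),\\ \mathcal G_0^*W_2&=(\mathcal A^*\phi)\gamma-\mathcal G_2^*(\phi\gamma)-\mathcal G_1^*W_1.\end{aligned}$$
By (14), both right sides have zero integral in $w$. The equations are therefore solvable, and the residual contains only powers $\varepsilon^j$ with $j\ge3$.

In both the correction and the residual, the coefficient of $\varepsilon^j$ is a finite sum of polynomial multiples of $\gamma\,\partial^\alpha\phi$ with $|\alpha|\le j$. By (13), each further $X$-derivative arising from a $z$-derivative carries a factor $\varepsilon\le r$. Lemma 1(b) now gives the bounds. $\Box$

**Lemma 6.** *Fix $\tau>0$ and $k$. For some $m$, the difference $T_{\tau/\varepsilon^2}\sigma-\mathcal R\mathcal P_\tau\mathcal M\sigma$ has trace norm at most $C\varepsilon^{1/6}\|\sigma\|_m$. Its $\mathcal B_k$ norm is at most $C\varepsilon^{1/12}\|\sigma\|_m$.*

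*Proof:* Put $t=\tau/\varepsilon^2$ and $\hat\sigma=\int\mathcal H_\sigma(z)|z\rangle\langle z|\,dz$. The operator $\hat\sigma$ is the average of the displacements of $\sigma$ by a Gaussian vector with covariance $2I$. Integrating Lemma 3 along line segments gives
$$\begin{aligned}\|T_t(\sigma-\hat\sigma)\|_0&\le C\varepsilon^{1/3}\|\sigma\|_5,\\ \big\|T_t(|z\rangle\langle z|-|z_0\rangle\langle z_0|)\big\|_0&\le C\varepsilon^{1/3}|z-z_0|(\omega(z)+\omega(z_0))^5.\end{aligned} \tag{15}$$
By the first bound, it suffices to compare $T_t|z_0\rangle\langle z_0|$ with $\mathcal R\phi_\tau^{X_0}$, where $X_0=\varepsilon Ps_0$. In this comparison, constants may grow polynomially in $\omega(z_0)$.

Set $\tau_0=\varepsilon^{5/3}$ and $\sigma_0=\mathcal R\phi_{\tau_0}^{X_0}$. The Husimi function of $\sigma_0$ is a probability density. By Lemma 4(a), the root mean square of $|z-z_0|$ under this density is at most $C\sqrt{\tau_0}/\varepsilon=C\varepsilon^{-1/6}$, and all moments of $\omega$ are bounded. Both parts of (15) then give
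$$\big\|T_t(\sigma_0-|z_0\rangle\langle z_0|)\big\|_0\le C\varepsilon^{1/6}.$$

Apply Lemma 5 to $\phi_{\tau_0+\tau'}^{X_0}$ with $r=\min\{1,\sqrt{\tau_0+\tau'}\}$. Duhamel's formula gives
$$\|T_t\sigma_0-\mathcal R\phi_{\tau+\tau_0}^{X_0}\|_0\le\frac{C\varepsilon}{\sqrt{\tau_0}}+C\varepsilon\int_0^\tau\big(1+(\tau_0+\tau')^{-3/2}\big)\,d\tau'\le C\varepsilon^{1/6}.$$
Replacing $\tau+\tau_0$ by $\tau$ costs $O(\tau_0)$. This proves the trace norm bound.

Both terms of the original difference are bounded in $\mathcal B_{3k}$ by $C\|\sigma\|_m$, after increasing $m$. Lemma 1(c) gives the weighted bound. $\Box$

*Proof of Theorem 1.* Let $\|\sigma\|_k\le1$ and $\sigma_M=\Theta_M\sigma\Theta_M$. Lemma 1(c) gives $\|\sigma-\sigma_M\|_0\le CM^{-k/2}$ and $\|\sigma_M\|_m\le C_M$. Polarizing (7), we obtain
$$\big\|T_{\tau/\varepsilon^2}|\psi\rangle\langle\psi'|\big\|_k\le C|\psi|_*|\psi'|_*,\qquad|\psi|_*^2=e^{-c_0k\tau}|\psi|_k^2+|\psi|_0^2.$$
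Apply this to $\sigma-\sigma_M=(I-\Theta_M)\sigma+\Theta_M\sigma(I-\Theta_M)$, and apply Lemma 6 to $\sigma_M$. The result is
$$\|T_{\tau/\varepsilon^2}\sigma-\mathcal R\mathcal P_\tau\mathcal M\sigma_M\|_k\le C\big(e^{-c_0k\tau/2}+M^{-k/2}\big)+C_{M,\tau}\varepsilon^{1/12}. \tag{16}$$

*Part 1.* If $\operatorname{Tr}\sigma=0$, then Lemma 4(b) gives, for $\tau\ge1$,
$$\|\mathcal R\mathcal P_\tau\mathcal M\sigma_M\|_k\le CM^{-k/2}+C_Me^{-c\tau}.$$
Choose $M$ large, then $\tau$ large, and then $\varepsilon$ small. By (16), $T_{\tau/\varepsilon^2}$ has norm at most $1/2$ on the trace zero subspace of $\mathcal B_k$. Iteration gives a steady state and the stated rate. Density and contractivity extend convergence to all states, which proves uniqueness. The steady state is Schwartz because the moments of $\mathcal N$ remain bounded in time.

*Part 2.* The operator $\mathcal L\mathcal R^+\pi$ has trace zero and $\mathcal B_k$ norm $O(\varepsilon^3)$. Hence
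$$\rho_\infty-\mathcal R^+\pi=\int_0^\infty T_t\mathcal L\mathcal R^+\pi\,dt$$
has norm $O(\varepsilon)$. Lemma 5 allows us to replace $\mathcal R^+$ by $\mathcal R$.

*Part 3.* Use Lemma 6 at time $\tau_1$. For $\tau\ge\tau_1$, Lemma 5 applies to $\mathcal P_\tau\mathcal M\rho$ with $r=1$, uniformly in $\tau$. The residual has trace zero and is $O(\varepsilon^3\|\rho\|_m)$. By the contraction just proved, its accumulated effect is $O(\varepsilon\|\rho\|_m)$.

*Part 4.* By Lemma 4(d), $\mathcal P_1$ is compact on $L^1$. Let $\Pi$ be the finite rank spectral projection of $\mathcal A^*$ for $\{\operatorname{Re}>-r\}$. Its range consists of Schwartz functions, and $\|\mathcal P_\tau(I-\Pi)\|\le Ce^{-r'\tau}$ for some $r'>r$. Choose $k$ with $c_0k/2\ge r'$. In (16), let $\chi\to0$ and then $M\to\infty$. Using Lemma 4(d) again, we find
$$\limsup_{\chi\to0}\|T_{\tau/\chi}-\mathcal R\mathcal P_\tau\Pi\mathcal M\|_{\mathcal B_k\to\mathcal B_k}\le Ce^{-r'\tau},\qquad\tau\ge1.$$

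For $\phi\in\operatorname{ran}\Pi$, Lemma 5 gives $\|T_{\tau/\chi}\mathcal R\phi-\mathcal R\mathcal P_\tau\phi\|_k\to0$, locally uniformly in $\tau\ge0$. Also, $\mathcal M\mathcal R\phi\to\phi$, since it is a convolution of $\phi$ with a Gaussian of width $O(\varepsilon)$. Thus
$$\mathcal B_k=\mathcal R(\operatorname{ran}\Pi)\oplus\ker(\Pi\mathcal M),$$
with uniformly bounded projections. In this splitting, $T_{\tau/\chi}$ is upper triangular up to $o(1)$. The first diagonal block is $\mathcal P_\tau|_{\operatorname{ran}\Pi}$, and the second has norm at most $Ce^{-r'\tau}$.

Fix $\tau$ so large that this norm is below $e^{-r\tau}/2$. The resolvent is then uniformly bounded on the circle of radius $e^{-r\tau}$. The Riesz projection for the exterior of this circle has the same rank as $\Pi$, and its range is within $o(1)$ of $\mathcal R(\operatorname{ran}\Pi)$. It commutes with $T_t$. On its kernel, the rescaled semigroup has growth bound below $-r$. On its range, the matrix semigroups converge locally uniformly to $\mathcal P_\tau|_{\operatorname{ran}\Pi}$. Their generators, and hence their eigenvalues, converge.

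*Part 5.* By (A1) and (A2), $A_\delta$ is Hurwitz for small $\delta>0$, so $\rho_{\rm lin}$ exists. For fixed $\delta$, we have $\mathcal L\rho_{\rm lin}=O(\chi)$ in $\mathcal B_k$. Part 1 then gives $\rho_\infty\to\rho_{\rm lin}$ as $\chi\to0$. By Lemmas 1(b) and 4, $\mathcal R\pi$ is continuous in $g$, uniformly in $\varepsilon$. Hence Part 2 also holds for $\rho_{\rm lin}$, with $g=0$. The same continuity proves sufficiency of $\chi/\delta\to0$.

If $\chi/\delta\not\to0$, pass to a subsequence on which $(\lambda,g)$ converges to a limit with $g>0$. Then $\mathcal M\rho_\infty\to\pi$ in $L^1$, while $\mathcal M\rho_{\rm lin}$ is Gaussian. Convergence of the trace distance to zero would force $\pi$ to be Gaussian, say with covariance $\Gamma$. The quartic terms of $\mathcal A^*\pi=0$ would give $\Gamma^{-1}X\cdot PN(X)\equiv0$. Thus $X\cdot\Gamma^{-1}X$ would be conserved along $\dot X=PN(X)$. This contradicts (A2). $\Box$

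For resonant signal modes, the hypotheses need no separate verification.

**Lemma 7.** *Suppose $\Omega_s=0$ and $B(\beta)\ne0$. Scale $\beta$ so that the largest eigenvalue of $A=-K+B(\beta)$ is zero. Then (A1)–(A3) hold for every $\Omega_p$ and every Kerr term $f$.*

*Proof:* By (2), $B(\beta)$ is symmetric and has a positive eigenvalue, so the scaling is possible. Then $A$ is symmetric and $A\le0$, which gives (A1).

For nonzero $X\in E$, we have $2\beta\cdot Q(X)=X\cdot B(\beta)X=X\cdot KX>0$. In particular, $Q(X)\ne0$. Also, $X\cdot N(X)=-2Q(X)\cdot G^{-1}Q(X)<0$. This gives (A2).

Along (4),
$$\tfrac d{dt}(|s|^2+2|p|^2)=2s\cdot As-4p\cdot K_pp\le0.$$
On an invariant set where this derivative vanishes, $p=0$, $s\in E$ and $Q(s)=0$. Thus $s=0$, and LaSalle's principle gives (A3). $\Box$

## III. Limits to the Output Squeezing

We now fix $f$ and study the signal output. A unit vector $e$ in the signal phase space selects an output quadrature. Put $v=\sqrt{2K}e$, and let $L_e$ be the linear combination of the $L_j$ for which $L_e+L_e^*=v\cdot s$.

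**Definition 1** (see [18]). The zero frequency homodyne noise, normalized to one for vacuum, is
$$\mathcal S(e)=1+2\int_0^\infty\operatorname{Tr}\big[(v\cdot s)\,T_t(L_e\rho_\infty+\rho_\infty L_e^*)\big]\,dt. \tag{17}$$

The unique steady state is invariant under $s\mapsto-s$. The operator evolved in (17) therefore has trace zero, and the integral converges by Theorem 1.

To evaluate (17), determine a signal vector $\xi$ and a vector $v_0\in\operatorname{ran}P^T$ from
$$v=-A_\delta^T\xi+v_0,\qquad P\sqrt{2K}\nu=0,\qquad\text{where }\nu=e-\sqrt{2K}\xi. \tag{18}$$
This is a square linear system. At $\delta=0$, its homogeneous version forces $v_0=0$, $\xi\in\operatorname{ran}P^T$ and $\xi\cdot K\xi=0$. Hence it has a unique, uniformly bounded solution for small $|\delta|$.

Let $\Psi$ be the odd solution of
$$-\mathcal A\Psi=\eta,\qquad\eta(X)=\varepsilon^{-2}v_0\cdot X+g^2\xi\cdot N(X).$$
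Define
$$\mathcal S_0(e)=|\nu|^2+\varepsilon^2g^2\,\mathbb E_\pi\big|\sqrt{2K_p}\,G^{-T}Q'(X)\xi\big|^2+\mathbb E_\pi[\nabla\Psi\cdot\Sigma\nabla\Psi]. \tag{19}$$
The three terms represent residual vacuum noise, pump noise and slow critical fluctuations.

**Theorem 2.** *Suppose (A1)–(A3) hold and $\delta\ge-\Lambda\chi$. Then, as $\varepsilon\to0$, uniformly over unit vectors $e$,*
$$\mathcal S(e)=(1+O(\varepsilon))\,\mathcal S_0(e).$$

To state the optimum, write $|x|_\Sigma=\min\{|\nu|:P\sqrt{2K}\nu=x\}$ for $x\in E$. This is the norm defined by $\Sigma^{-1}$ on $E$. For $x_0\in E$ with $2x_0\cdot Kx_0=1$, put
$$\begin{aligned}\alpha_1&=|Dx_0|_\Sigma^2,\\ \alpha_2&=\mathbb E_\pi\big|\sqrt{2K_p}\,G^{-T}Q'(X)Jx_0\big|^2,\\ \alpha_3&=\min_{\zeta\in\operatorname{ran}P^T}\mathbb E_\pi[\nabla\Psi_\zeta\cdot\Sigma\nabla\Psi_\zeta],\end{aligned}$$
where $-\mathcal A\Psi_\zeta=\zeta\cdot X+Jx_0\cdot N(X)$. In these three definitions, $\lambda=1$ and $g=0$. Thus $\pi$ is Gaussian and $\Psi_\zeta$ is a cubic polynomial.

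The photon flux of the coherent input which produces the drive in (1) at threshold is
$$\Phi=\Phi_0/\chi^2,\qquad\Phi_0=\tfrac14|(2K_p)^{-1/2}G\beta|^2.$$
Let $\kappa_{\min}$ be the smallest $\kappa_j$ among the signal modes.

**Theorem 3.** *Consider a fixed network satisfying (A1)–(A3), and fix a sufficiently small $\delta_0>0$. Let $\mathcal S_{\min}(\chi)$ be the infimum of $\mathcal S(e)$ over all unit $e$ and all $-\Lambda\chi\le\delta\le\delta_0$. Then*
$$\lim_{\chi\to0}\chi^{-4/3}\mathcal S_{\min}(\chi)=\min_{x_0,\ r>0}\Big(\alpha_1r^2+\frac{\alpha_2}r+\frac{\alpha_3}{r^4}\Big), \tag{20}$$
*and asymptotically optimal operating points have $\delta\asymp\chi^{2/3}$. Moreover,*
$$\mathcal S_{\min}(\chi)\ge(1-o(1))\,\frac3{16}\Big(\frac{\kappa_{\min}}\Phi\Big)^{2/3}. \tag{21}$$

Section IV shows that the constant $3/16$ cannot be increased. Two further lemmas are needed for the proofs.

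By (2), we have the identity $A_\delta J+JA_\delta^T+2KJ=0$. It implies $PKJP^T=0$. It also shows that the first equation in (18) is equivalent to
$$A_\delta J\xi=J(\sqrt{2K}\nu-v_0). \tag{22}$$
Polarizing (2) and using $x_0\cdot Ax_0=0$, we also obtain, for normalized $x_0$,
$$J\beta\cdot Q'(X)Jx_0=x_0\cdot B(\beta)X,\qquad x_0\cdot B(\beta)x_0=\tfrac12. \tag{23}$$
Since $J\beta$ is the pump phase direction, (23) says that pump phase noise always couples to the squeezed quadrature.

**Lemma 8.** *Fix a norm on odd polynomials of degree at most three on $E$, and let $Z=|\nu|+\|\eta\|+\varepsilon g$. Then $\mathcal S_0(e)\asymp Z^2$ and $|\delta|\le CZ$. In particular, $Z\ge c\varepsilon^2$.*

*Proof:* The upper bound on $\mathcal S_0$ follows from Lemma 4. For a smooth compactly supported function $\theta$,
$$\int\theta\eta\,dX=\int\nabla\Psi\cdot\big(\tfrac12\Sigma\nabla\theta-\theta b\big)\,dX.$$
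Finitely many such test functions determine $\eta$, and $\pi$ is locally bounded below. Hence $\mathcal S_0\ge c(|\nu|^2+\|\eta\|^2)$. All the claims follow if $|\nu|+\|\eta\|$ exceeds a fixed small constant $c_1$.

Otherwise, use $|v_0|\le C\varepsilon^2\|\eta\|$ in (22). It follows that $\xi$ lies within $O(c_1+\varepsilon^2)$ of $Jx_0$ for some normalized $x_0\in E$. By (23), the middle term in (19) is at least $c\varepsilon^2g^2$. Applying $P$ to (22) gives
$$-\delta PB(\beta)J\xi=PJ(\sqrt{2K}\nu-v_0). \tag{24}$$
Since $D$ is invertible, the left side has norm at least $c|\delta|$. Thus $|\delta|\le CZ$. $\Box$

In what follows, a function is called odd if it changes sign under $(X,y,q)\mapsto(-X,-y,q)$. Each $\mathcal G_j$ preserves this property. Order estimates for functions are understood in $\mathcal O$, and so apply to every derivative with a polynomial weight.

**Lemma 9.** *Let $F\in\mathcal O$ be odd, let $-\mathcal A\Psi_F=\bar F$, and fix $M$. There is $u[F]=O(\varepsilon^{-2})$ such that $-\mathcal Gu[F]=F+O(\varepsilon^M)$ and*
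$$\nabla_zu[F]=(\varepsilon^{-1}P^T\nabla\Psi_F,\,0)+O(1),\qquad\nabla_z^2u[F]=O(1).$$
*For $F_1=\xi\cdot B(q)X$, we have more precisely*
$$\nabla_zu[F_1]=(0,\,G^{-T}Q'(X)\xi)+O(\varepsilon),\qquad\nabla_z^2u[F_1]=O(\varepsilon).$$

*Proof:* By (14), $F+\mathcal G_2\Psi_F$ has zero $\gamma$-average. Solve $-\mathcal G_0u_0=F+\mathcal G_2\Psi_F$ with $\bar u_0=0$. Then
$$-\mathcal G(\varepsilon^{-2}\Psi_F+u_0)=F-\varepsilon F_*,$$
where $F_*=\mathcal G_3\Psi_F+\mathcal G_1u_0+O(\varepsilon)$ is again odd and bounded in $\mathcal O$. Define
$$u[F]=\varepsilon^{-2}\Psi_F+u_0+\varepsilon u[F_*]$$
recursively, stopping after $M$ steps. The general estimates follow from (13).

For $F_1$, we have $\Psi_{F_1}=0$ and $u_0=q\cdot G^{-T}Q'(X)\xi$. By (14), $\mathcal G_1u_0$ is linear in $y$ and has zero average. Hence $\bar F_*=O(\varepsilon)$ and $\nabla_zu[F_*]=O(1)$. This gives the sharper estimates. $\Box$

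*Proof of Theorem 2.* Substitute $s=\varepsilon^{-1}X+y$ and $p=q-gG^{-1}Q(X)$ into the drift. Using (18), we obtain
$$v\cdot s+\mathcal G(\xi\cdot s)=\varepsilon\eta+\varepsilon gF_1+\varepsilon^2gF_2+\varepsilon^3g^2F_3.$$
Here $F_2=\xi\cdot\big(B(p)y+gf_3'(X)y\big)$ has zero $\gamma$-average, and $F_3=O(1)$. All these functions are odd. Set
$$u=\xi\cdot s+\varepsilon u[\eta]+\varepsilon g\,u[F_1]+\varepsilon^2g\,u[F_2]+\varepsilon^3g^2u[F_3].$$
Since $\|\eta\|\le C\varepsilon^{-2}$, we have $u=O(\varepsilon^{-3})$. Taking $M$ large in Lemma 9 gives $-\mathcal Gu=v\cdot s+O(\varepsilon^{10})$. The same lemma gives $\nabla_z^2u=O(\varepsilon Z)$ and
$$(e,0)-\sqrt{2\mathbf K}\nabla_zu=\Big(\nu-\sqrt{2K}P^T\nabla\Psi,\ -\varepsilon g\sqrt{2K_p}\,G^{-T}Q'(X)\xi\Big)+O(\varepsilon Z). \tag{25}$$

Let $\langle\cdot\rangle$ denote integration against $W_{\rho_\infty}$. The operator $L_e\rho_\infty+\rho_\infty L_e^*$ has Wigner function $(v\cdot s+v\cdot\nabla_s)W_{\rho_\infty}$ and $\mathcal B_k$ norm $O(\varepsilon^{-1})$. Replace $v\cdot s$ by $-\mathcal Gu$ in (17) and integrate in time. Lemma 1(b) and the decay rate $c\varepsilon^2$ control the remainder. We obtain
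$$\mathcal S(e)=1+2\langle u\,v\cdot s-v\cdot\nabla_su\rangle+O(\varepsilon^7).$$

Stationarity gives $\langle\mathcal G(u^2)\rangle=0$. Moreover,
$$\mathcal G(u^2)=2u\mathcal Gu+2\nabla_zu\cdot\mathbf K\nabla_zu+\mathcal E,$$
where $\mathcal E$ is a sum of terms $\partial^3H_1\,\partial u\,\partial^2u$. These are $O\big(g\varepsilon^2(1+Z)\varepsilon Z\big)$, which is $O(\varepsilon^2Z^2)$ because $\varepsilon g\le\min\{1,Z\}$. Since $Z\ge c\varepsilon^2$, it follows that
$$\mathcal S(e)=\big\langle|(e,0)-\sqrt{2\mathbf K}\nabla_zu|^2\big\rangle+O(\varepsilon^2Z^2).$$

The leading term in (25) is $O(Z)$. By Theorem 1, Part 2, and Lemma 1(b), we may average its square against $\pi\gamma$, at a total cost $O(\varepsilon Z^2)$. The cross term involving $\nu$ vanishes by (18). Hence $\mathcal S=\mathcal S_0+O(\varepsilon Z^2)$, and Lemma 8 completes the proof. $\Box$

*Proof of Theorem 3.* We first prove the upper bound in (20). Fix $x_0$, $r$ and $\zeta$. Put $\delta=r\chi^{2/3}$, so that for small $\chi$,
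$$\lambda=1,\qquad\varepsilon^2g^2=\chi^{4/3}/r,\qquad g^4=\chi^{4/3}/r^4.$$
Set $v_0=\delta g^2\zeta$, and solve
$$A_\delta x_1+2K\theta=\delta B(\beta)x_0+Jv_0,\qquad x_1\in\ker P,\quad\theta\in\operatorname{ran}P^T.$$
At $\delta=0$ the left side is invertible, as one sees by applying $P$ first. Hence $x_1,\theta=O(\delta)$ and $\Sigma\theta=\delta Dx_0+o(\delta)$.

Define $\xi=J(x_0+x_1)$, $\nu=-J\sqrt{2K}\theta$ and $e=\nu+\sqrt{2K}\xi$. Then (22) holds, and $P\sqrt{2K}\nu=0$ because $PKJP^T=0$. Thus (18) holds. We have $|e|\to1$, so normalizing $e$ does not affect the limit. Also,
$$|\nu|^2=|\Sigma\theta|_\Sigma^2=\delta^2(\alpha_1+o(1)),\qquad g^{-2}\eta\to\zeta\cdot X+Jx_0\cdot N(X).$$
Theorem 2 and the continuity in Lemma 4 give the upper bound.

Conversely, take a sequence of operating points with $\mathcal S(e)=O(\chi^{4/3})$. By Theorem 2 and Lemma 8, $\delta^2+\chi^2/\varepsilon^2=O(\chi^{4/3})$. This forces $\delta=\varepsilon^2\asymp\chi^{2/3}$. It also follows that $\nu/\delta$ and $\eta/g^2$ are bounded. Along a subsequence,
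$$\delta\chi^{-2/3}\to r,\qquad\xi\to Jx_0,\qquad v_0/(\delta g^2)\to\zeta,\qquad\nu/\delta\to\nu_*.$$
By (24), $P\sqrt{2K}J\nu_*=Dx_0$. Therefore $|\nu_*|^2\ge\alpha_1$. Passing to the limit in (19) proves the lower bound in (20).

It remains to prove (21). Let $\Gamma$ be the covariance of $\pi$ at $\lambda=1$, $g=0$. The matrices $G$ and $K_p$ commute with $J$. Two applications of the Cauchy–Schwarz inequality to (23) give
$$4\Phi_0\alpha_2\ge\mathbb E_\pi\big(x_0\cdot B(\beta)X\big)^2\ge\frac1{4\,x_0\cdot\Gamma^{-1}x_0}. \tag{26}$$

Use coordinates on $E$ in which $\Sigma=I$. The Lyapunov equation $D\Gamma+\Gamma D^T=I$ gives
$$|\Gamma^{-1}x_0|^2=2\,\Gamma^{-1}x_0\cdot Dx_0.$$
Thus $|\Gamma^{-1}x_0|\le2|Dx_0|$. In the original coordinates, this implies
$$x_0\cdot\Gamma^{-1}x_0\le2|x_0|_\Sigma\sqrt{\alpha_1}.$$
By the normalization of $x_0$, we have $|x_0|_\Sigma\le|(2K)^{-1/2}x_0|\le1/\kappa_{\min}$. Substitution into (26) yields
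$$\sqrt{\alpha_1}\,\alpha_2\ge\frac{\kappa_{\min}}{32\Phi_0}.$$
Finally, $\alpha_3\ge0$ and
$$\alpha_1r^2+\frac{\alpha_2}r\ge3\Big(\frac{\alpha_1\alpha_2^2}4\Big)^{1/3}\ge\frac3{16}\Big(\frac{\kappa_{\min}}{\Phi_0}\Big)^{2/3}.$$
Together with (20), this proves (21). $\Box$

## IV. Threshold Analysis of an Optical Parametric Amplifier System

We now specialize to the OPA of [1], with interaction $\imath\chi(a_2^*a_1^2-a_1^{*2}a_2)$ and couplings $\sqrt{\kappa_1}a_1$, $\sqrt{\kappa_2}a_2$. We add a resonant pump drive and a Kerr term $f=\vartheta|s|^4/16$. Then
$$B(p)=-\begin{bmatrix}p_1&p_2\\p_2&-p_1\end{bmatrix},\qquad Q(s)=-\frac12\begin{bmatrix}s_1^2-s_2^2\\2s_1s_2\end{bmatrix},\qquad\beta=\begin{bmatrix}-\kappa_1/2\\0\end{bmatrix}.$$
It follows that
$$A=\operatorname{diag}(0,-\kappa_1),\qquad N(X)=-\Big(\frac{X^3}{\kappa_2},\frac{\vartheta X^3}2\Big),\qquad\Phi=\frac{\kappa_1^2\kappa_2}{64\chi^2}.$$
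Lemma 7 applies for all $\kappa_1,\kappa_2>0$ and all real $\vartheta$. No sector bound or separation of the two loss rates is needed.

The reduced system and its invariant density are
$$dX=-\Big(\frac{\lambda\kappa_1}2X+\frac{g^2}{\kappa_2}X^3\Big)d\tau+\sqrt{\kappa_1}\,d\mathsf w,\qquad\pi(X)\propto\exp\Big(-\frac{\lambda X^2}2-\frac{g^2X^4}{2\kappa_1\kappa_2}\Big).$$
At threshold, Theorem 1 shows that the spectral gap is asymptotic to $\chi$ times the gap of this diffusion. In terms of Euler's gamma function, it also gives
$$\operatorname{Tr}(\rho_\infty a_1^*a_1)=\frac{\sqrt{2\kappa_1\kappa_2}}{4\chi}\,\frac{\Gamma(3/4)}{\Gamma(1/4)}\,\big(1+O(\sqrt\chi)\big).$$
Neither leading term depends on $\vartheta$.

We next compute the squeezing. For $\vartheta=0$ and $e=(0,1)$, we have $\eta=0$ and $\nu=-\delta e/(2-\delta)$. Theorem 2 gives one formula throughout the operating range:
$$\mathcal S(e)=(1+O(\varepsilon))\Big(\frac{\delta^2}4+\frac{4\chi^2}{\kappa_1\kappa_2}\,\frac{\mathbb E_\pi X^2}{\varepsilon^2}\Big). \tag{27}$$

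For general $\vartheta$, take $x_0=\kappa_1^{-1/2}(1,0)$ in Theorem 3. The minimizing source in $\alpha_3$ is $\vartheta(X^3-3X)/(2\sqrt{\kappa_1})$. Hence
$$\alpha_1=\frac14,\qquad\alpha_2=\frac4{\kappa_1\kappa_2},\qquad\alpha_3=\frac{2\vartheta^2}{\kappa_1^2}.$$
When $\vartheta=0$, the optimum is
$$\delta\sim\frac12\Big(\frac{\kappa_1}\Phi\Big)^{1/3},\qquad\mathcal S_{\min}\sim\frac3{16}\Big(\frac{\kappa_1}\Phi\Big)^{2/3}.$$
Thus the degenerate OPA attains (21).

At this optimum, $\chi/\delta\to0$, so the linear model gives the correct intracavity state in trace norm. Nevertheless, the true output noise is asymptotically three times the linear prediction $\delta^2/4$. By (27), that prediction has vanishing relative error only when $\delta\gg\chi^{2/3}$.

Squeezing at threshold is also sensitive to the Kerr term. For $\delta=0$ and $\vartheta=0$, (27) gives $\mathcal S\asymp\chi$. For $\delta=0$ and any fixed $\vartheta\ne0$, the noise of every signal quadrature stays bounded away from zero as $\chi\to0$. Indeed, small $Z$ would force $\xi$ close to $\pm Jx_0$, as in Lemma 8. The cubic coefficient of $\eta$ would then be close to $\pm\vartheta/(2\sqrt{\kappa_1})$, contradicting the smallness of $Z$. Operating at $\delta\asymp\chi^{2/3}$ restores the order $\chi^{4/3}$ for every $\vartheta$.

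## V. Conclusions

For weakly nonlinear OPA networks with loss in every mode, conditions (A1)–(A3) on the classical equations suffice to control the full quantum system near threshold. A classical diffusion describes the state in trace norm and determines the slow spectrum. The same reduction yields the optimal zero frequency signal squeezing, for pumping slightly below threshold or at most $O(\chi)$ above it. At a given pump flux and smallest signal loss rate, no fixed network in this class improves on the single degenerate OPA to leading order. Lossless modes, oscillatory thresholds and operation well above threshold remain outside this analysis.

## References

[1] I. R. Petersen, "Robust stability analysis of an optical parametric amplifier quantum system," arXiv preprint, March 2013.

[2] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain quantum systems," arXiv:1203.2676.

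[3] J. E. Gough and S. Wildfeuer, "Enhancement of field squeezing using coherent feedback," *Phys. Rev. A*, vol. 80, 042107, 2009.

[4] C. Brif, M. Sarovar, D. B. S. Soh, D. R. Farley and S. E. Bisson, "Optimizing squeezing in a coherent quantum feedback network of optical parametric oscillators," arXiv:1701.04242.

[5] P. D. Drummond, K. J. McNeil and D. F. Walls, "Non-equilibrium transitions in sub/second harmonic generation II. Quantum theory," *Optica Acta*, vol. 28, p. 211, 1981.

[6] P. D. Drummond, K. Dechoum and S. Chaturvedi, "Critical quantum fluctuations in the degenerate parametric oscillator," *Phys. Rev. A*, vol. 65, 033806, 2002.

[7] S. Chaturvedi, K. Dechoum and P. D. Drummond, "Limits to squeezing in the degenerate OPO," arXiv:quant-ph/0105137.

[8] K. Dechoum, P. D. Drummond, S. Chaturvedi and M. D. Reid, "Critical fluctuations and entanglement in the nondegenerate parametric oscillator," arXiv:quant-ph/0310129.

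[9] F. Hassler, S. Kim and L. Arndt, "Radiation statistics of a degenerate parametric oscillator at threshold," arXiv:2208.14886.

[10] D. D. Crouch and S. L. Braunstein, "Limitations to squeezing in a parametric amplifier due to pump quantum fluctuations," *Phys. Rev. A*, vol. 38, p. 4696, 1988.

[11] P. Gondolf, T. Möbus and C. Rouzé, "Energy preserving evolutions over Bosonic systems," arXiv:2307.13801.

[12] L. Bouten, R. van Handel and A. Silberfarb, "Approximation and limit theorems for quantum stochastic models with unbounded coefficients," *J. Funct. Anal.*, vol. 254, p. 3123, 2008.

[13] F. Hernández, D. Ranard and C. J. Riedel, "Classical correspondence beyond the Ehrenfest time for open quantum systems with general Lindbladians," *Commun. Math. Phys.*, vol. 406, 2025.

[14] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

[15] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser, 2011.

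[16] J. Kurzweil, "On the inversion of Lyapunov's second theorem on stability of motion," *Czechoslovak Math. J.*, vol. 6, 1956.

[17] K. D. Elworthy and X.-M. Li, "Formulae for the derivatives of heat semigroups," *J. Funct. Anal.*, vol. 125, p. 252, 1994.

[18] H. M. Wiseman and G. J. Milburn, *Quantum Measurement and Control*. Cambridge University Press, 2010.
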